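# Checking and Repairing Nested Sampling When the Sampler Is Wrong Near the Contour

Claude

*Autonomous unpublished manuscript*

**Summary**

Nested sampling needs draws from the prior restricted to a likelihood contour, and implementations supply these only approximately. We ask what a run reveals about such errors and what can be saved when they occur. Suppose the likelihood has no plateaus, and the sampler does not avoid the interior and is proportional to the prior on the innermost fraction $\rho$ of each contour. Further out it may be wrong in an unknown way that depends on the whole past.

We prove that, when $k$ is a small enough multiple of $\rho N$, the points entering among the best $k$ of the $N$ live points form an exact nested sampling run. This holds down to any fixed prior mass, outside an event whose probability is exponentially small in $k$. If the likelihood is at most $e^H$ times the evidence $Z$, this inner run estimates $\ln Z$ to within $\epsilon$ from order $H^2/(\rho\epsilon^2)$ draws. No procedure that sees only likelihood values improves on this order in the worst case. Both cost statements require that $\epsilon$ and $\rho$ are not exponentially small in $H$. In fixed dimension, and for a likelihood with a regular peak, the exactness result covers every sampler that draws from the prior on a region containing the convex hull of the live points.

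*Keywords and Phrases:* Ancillarity; evidence; insertion ranks; minimax cost; record values.

## 1. INTRODUCTION

Evans (2006) takes up two topics in his discussion of nested sampling (Skilling, 2006). The first is that a model should be factored, with some factors used to check assumptions and another used for inference. The second is the convergence of the algorithm, which he proves assuming exact sampling from the constrained prior.

Here we apply the first topic to the second. A run is a data set, the evidence is the unknown, and exact sampling is the model. Which part of the run checks this model? If the model is false, is some part of the run still correct? How many extra draws does a faulty sampler cost?

Section 2 answers the first question using classical facts about records. Sections 3 and 4 answer the second for samplers that are accurate well inside the contour. Section 5 answers the third, up to constants, for these samplers and for procedures that see only likelihood values.

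## 2. WHAT CAN A RUN CHECK?

Let $\Pi$ be the prior, $L(\theta)=f_\theta(x)$ the likelihood and $Z=E_\Pi(L)$ the evidence. Put $\Psi(l)=\Pi(L>l)$ and $\Psi^{-1}(\psi)=\sup\{l:\Psi(l)>\psi\}$. We assume throughout that $\Psi$ is continuous.

Call $t(\theta)=-\ln\Psi(L(\theta))$ the *depth* of $\theta$. Under $\Pi$ the depth is Exp(1), and $L=g(t)$ almost surely, where $g(t)=\Psi^{-1}(e^{-t})$ is strictly increasing. Hence

$$Z=\int_0^\infty g(t)e^{-t}\,dt. \tag{1}$$

Depths are not observed, but their order is.

A run begins with independent draws $\theta_1,\dots,\theta_N$ from $\Pi$. Before draw $n>N$, the *live points* are the $N$ deepest points so far, and the *threshold* $\sigma_n$ is the least of their depths. The point at the threshold is discarded, and a sampler returns $\theta_n$ with $t(\theta_n)>\sigma_n$. We put $\sigma_n=0$ for $n\le N$.

The sampler may depend on the whole past. We assume that the conditional law of $\theta_n$ given the past is absolutely continuous with respect to $\Pi$, so there are no ties. The sampler is *exact* when this law is $\Pi(\cdot\mid t>\sigma_n)$. If $t_1<t_2<\cdots$ are the discarded depths, the estimator studied by Evans is

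$$Z_{m,N}=\sum_{i=1}^m g(t_i)\left(e^{-i/N}-e^{-(i+1)/N}\right). \tag{2}$$

He regenerates all $N$ points at each step, whereas we keep the survivors as Skilling does. With an exact sampler the two versions give (2) the same distribution.

Define the *rank* of $\theta_n$ as the number of $j\le n$ with $L(\theta_j)\ge L(\theta_n)$. Let $R_i$ be the rank of the $i$-th discarded point.

**Theorem 1** *With an exact sampler and $t_0=0$, the variables $N(t_i-t_{i-1})$ are Exp(1), the $R_i$ are uniform on $\{1,\dots,N\}$, and all of these are independent. The sequences $(g(t_i))$ and $(R_i)$ together determine $(L(\theta_n))$.*

*Proof.* List the live points in order of birth. When a point is discarded, the earlier points that are deeper than it are exactly the older live points. So $R_i$ is its position in the list.

Suppose that, given $(t_j,R_j)$ for $j<i$, the listed depths are $t_{i-1}$ plus independent Exp(1) variables. This is true for $i=1$. The minimum of these variables is exponential with rate $N$, its position is uniform, and the excesses of the others over it are Exp(1), all independently. Appending an exact draw restores the supposition for $i+1$.

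Finally, step $i$ changes the list of birth indices by deleting position $R_i$ and appending $N+i$. So the ranks determine which draw has the value $g(t_i)$. □

This is a form of Ignatov's theorem on records; see Goldie and Rogers (1984). It gives a factorization of the kind advocated in Evans and Moshonov (2006) and Evans (2006). For the sequence of likelihood values, the sorted values are sufficient for $\Psi$, and the ranks are ancillary and contain everything else. A check based on the ranks is independent of (2), so it involves no double use of the data.

Checking the ranks for uniformity is the insertion index test of Fowlie, Handley and Su (2020), which is the work closest to ours. They suggest that the ranks might also partly correct a biased run, but give no method or guarantee. Talbot and Prathaban (2026) develop further checks for Markov chain samplers.

Among the guarantees available for nested sampling, the central limit theorem of Chopin and Robert (2010) and the unbiased weights of Walter (2017) assume exact sampling. Salomone et al. (2018) treat sequential Monte Carlo variants whose moves leave the constrained prior invariant. Buchner (2026) gives heuristic bias bounds for a region sampler. We know of no earlier consistent repair for an unknown distortion that remains efficient when $Z$ is exponentially smaller than $\sup L$, and of no lower bound for the cost of one.

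Such a distortion is not cured by increasing $N$. Suppose the sampler visits only the inner half of each contour, measured by prior mass, and is otherwise exact. Following each initial point through its replacements gives $N$ independent renewal processes with mean spacing $1+\ln 2$. As $N\to\infty$, the number of discarded points of depth at most $T$, divided by $N$, tends to the renewal function $T/(1+\ln 2)+O(1)$. So when $L$ is close to the indicator of $\{t>T\}$, (2) reports a log evidence near $-0.59T$ in place of $-T$.

## 3. THE INNER RUN

Fix $k\le N$ and follow the $k$-th best live point instead of the worst. Let $\tau_1<\tau_2<\cdots$ be the successive values taken by the $k$-th largest of $t(\theta_1),\dots,t(\theta_n)$ as $n$ increases from $k$. We call this the *inner run*, and put

$$Z_{m,k}=\sum_{i=1}^m g(\tau_i)\left(e^{-i/k}-e^{-(i+1)/k}\right). \tag{3}$$

The $g(\tau_i)$ are the $k$-th record values, in the sense of Dziubdziela and Kopociński (1976), of the observed likelihoods. So (3) can be computed from a stored run with no further sampling. For $k=N$ it is (2).

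To describe a faulty sampler, let $v_n=\exp\{\sigma_n-t(\theta_n)\}$. This is the fraction of the constrained prior lying deeper than $\theta_n$. Let $Q_n$ and $q_n$ be its conditional distribution function and density given the past. An exact sampler has $q_n=1$ on $(0,1)$, and values of $v$ near 1 correspond to points near the contour. For constants $B\ge1$, $0<\rho\le1$ and $\delta\ge0$, we consider the following conditions, imposed almost surely at every draw.

**(A1)** $Q_n(y)/y\ge Q_n(v)/(Bv)$ whenever $0<y\le v\le1$.

**(A2)** $q_n(y)\le e^{\delta}q_n(v)$ whenever $y,v\in(0,\rho)$.

Condition (A1) says that the sampler does not avoid the interior. It holds with $B=1$ if $q_n$ is nonincreasing, and it holds if $\sup q_n\le B\inf q_n$. Condition (A2) says that the sampler has the right shape, up to a factor $e^\delta$, on the innermost fraction $\rho$. The total mass it gives to that fraction need not be correct or known. The example of Section 2 has $B=1$, $\rho=1/2$ and $\delta=0$.

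We first show that the $k$-th best point stays in the accurate part of the contour. For an integer $s\ge0$, let $G_s$ be the event that at least $k$ of the first $N$ draws deeper than $s$ are deeper than $s+1+\ln(1/\rho)$.

**Lemma 1** *Assume (A1) and let $D$ be a positive integer.*

*(i) With probability at least $1-e^{-ND/4}$, the threshold exceeds $D$ within $8BND$ draws. In particular $\sigma_n\to\infty$ almost surely.*

*(ii) If $k\le\rho N/(6B)$, then $P(G_s)\ge1-e^{-k/4}$. On $G_0\cap\dots\cap G_{D-1}$, before every draw $n>N$ with $\sigma_n\le D$, the $k$-th largest depth exceeds $\sigma_n+\ln(1/\rho)$.*

*Proof.* If each trial in a sequence succeeds with conditional probability at least $p$, the number of successes is stochastically at least binomial with success probability $p$. By Chernoff's bound, a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

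For (i), call draw $n>N$ *long* if $v_n<1/e$. By (A1) this has conditional probability at least $1/(eB)$. A long draw with $\sigma_n\in(s,s+1]$ is deeper than $s+1$, and after $N$ of these the threshold exceeds $s+1$. So at most $ND$ long draws are made with threshold at most $D$. Among $\lceil 2eBND\rceil$ draws, more than $ND$ are long except with probability at most $e^{-ND/4}$. Also $N+\lceil 2eBND\rceil\le 8BND$.

For (ii), each of the first $N$ draws deeper than $s$ is made with $\sigma_n\le s$. Put $r=e^{\sigma_n-s}$. Given the past, and given that the draw is deeper than $s$, it is deeper than $s+1+\ln(1/\rho)$ with probability

$$\frac{Q_n(r\rho/e)}{Q_n(r)}\ge\frac{\rho}{eB}.$$

Since $N\rho/(eB)\ge2k$, the bound on $P(G_s)$ follows. If $\sigma_n\in(s,s+1]$, then $N$ draws deeper than $s$ have already been made. On $G_s$, at least $k$ of them are deeper than $\sigma_n+\ln(1/\rho)$. □

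We can now compare the inner run with an exact one.

**Theorem 2** *Assume (A1) and (A2). Let $k\le\rho N/(6B)$, or let $\rho=1$ and $k\le N$. On the same probability space there is a sequence $\tau_1^*<\tau_2^*<\cdots$, distributed as the discarded depths of an exact run with $k$ live points, with the following property. For every positive integer $D$, with probability at least $1-De^{-k/4}$,*

$$e^{-\delta}\tau_i^*\le\tau_i\le e^{\delta}\tau_i^*\quad\text{for all } i \text{ with } e^\delta\tau_i^*\le D. \tag{4}$$

*Proof.* Call draw $n>k$ an *entry* if it is deeper than the $k$-th largest earlier depth. By Lemma 1(i) there are infinitely many entries. Let $S_0$ be the ordered vector of the first $k$ depths, and $S_i$ the ordered vector of the $k$ largest depths just after the $i$-th entry. Then $\tau_i=\min S_{i-1}$.

Write the depth of the $i$-th entry as $\tau_i+A_i$. We have $S_i=\Phi(S_{i-1},A_i)$, where $\Phi(S,A)$ adds $A$ to the first coordinate of $S$ and sorts the result. Sorting preserves coordinatewise order, so $\Phi$ is nondecreasing in $S$ and $A$. Also $\Phi(cS,cA)=c\Phi(S,A)$ for $c>0$.

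Suppose exactly $i-1$ entries precede draw $n$, and put $r=e^{\sigma_n-\tau_i}\in(0,1]$. The value $r$ is determined by the past, and the draw is an entry precisely when $v_n<r$. In that case $A_i=\ln(r/v_n)$, and we define

$$E_i=\ln\frac{Q_n(r)}{Q_n(v_n)}=\int_{v_n}^{r}\frac{y\,q_n(y)}{Q_n(y)}\,\frac{dy}{y}. \tag{5}$$

Given the past and $v_n<r$, the ratio $Q_n(v_n)/Q_n(r)$ is uniform. Summing over the possible values of $n$ shows that $E_i$ is Exp(1) and independent of $S_0,E_1,\dots,E_{i-1}$. Therefore

$$S_0^*=S_0,\qquad S_i^*=\Phi(S_{i-1}^*,E_i),\qquad \tau_i^*=\min S_{i-1}^*$$

gives the depths of an exact run with $k$ live points.

By (A2), $yq_n(y)/Q_n(y)\in[e^{-\delta},e^\delta]$ for $y<\rho$. So (5) gives

$$e^{-\delta}E_i\le A_i\le e^{\delta}E_i \tag{6}$$

whenever $r\le\rho$. It also gives (6) when $n\le N$, since then $A_i=E_i$.

Now work on $G_0\cap\dots\cap G_{D-1}$, or on the whole space if $\rho=1$. Suppose that $e^{-\delta}S_{i-1}^*\le S_{i-1}\le e^\delta S_{i-1}^*$, as holds for $i=1$, and that $e^\delta\tau_i^*\le D$. Then (4) holds for this $i$, and the $i$-th entry is made with $\sigma_n\le\tau_i\le D$. Either $n\le N$, or $r\le\rho$, the latter by Lemma 1(ii) or because $\rho=1$. In both cases (6) holds. The two properties of $\Phi$ then give $e^{-\delta}S_i^*\le S_i\le e^\delta S_i^*$, which completes the induction. □

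When $\delta=0$, (4) is an equality. Down to depth $D$ the faulty run then contains an exact one, and the way in which the sampler fails near the contour never has to be estimated. In the example of Section 2 this applies with any $k\le N/12$.

For the error in $\ln Z$ we measure difficulty by an integer $H\ge4$ such that

$$\sup_\theta L(\theta)\le e^HZ. \tag{7}$$

This $H$ is an upper bound on the Kullback–Leibler information of the posterior relative to the prior.

**Theorem 3** *Assume (7) and the conditions of Theorem 2. Let $m=3Hk$ and $u\ge1$, and suppose that*

$$\eta=4(Hu/k)^{1/2}+4\delta H\le1.$$

*With probability at least $1-4e^{-u}$, the value $Z_{m,k}$ is available within $26BHN$ draws and*

$$|\ln Z_{m,k}-\ln Z|\le\eta+e^{-H}.$$

*Proof.* Take $D=3H+1$. Since $k\ge16Hu$, the exceptional probabilities in Lemma 1(i) and Theorem 2 are each at most $e^{-u}$.

By Theorem 1, $k\tau_i^*-i$ is a sum of $i$ independent centred Exp(1) variables. Each has log moment generating function $-\lambda-\ln(1-\lambda)\le\lambda^2$ for $|\lambda|\le1/2$. Doob's maximal inequality with $\lambda=\pm(u/m)^{1/2}$ gives

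$$\max_{i\le m}|\tau_i^*-i/k|\le\eta_0=2(3Hu/k)^{1/2}$$

with probability at least $1-2e^{-u}$. We work on the intersection of these three events.

As $\delta\le1/16$ and $H\ge4$, we have $(e^\delta-1)D\le4\delta H$. Hence $e^\delta\tau_m^*\le3H+\eta_0+4\delta H\le D$, and (4) yields

$$|\tau_i-i/k|\le\eta_0+4\delta H\le\eta-1/k,\qquad i\le m.$$

In particular $\tau_m\le D$. So $g(\tau_m)$ has been identified by the time the threshold exceeds $D$, which takes at most $8BND\le26BHN$ draws.

Put $g=0$ on the negative axis. The $i$-th weight in (3) is the integral of $e^{-t}$ over $[i/k,(i+1)/k]$, and $|\tau_i-t|\le\eta$ on this interval. By (1) and monotonicity,

$$Z_{m,k}\le\int_0^\infty g(t+\eta)e^{-t}\,dt\le e^\eta Z.$$

Using $1/k\le\eta\le1$ and then (7),

$$Z_{m,k}\ge\int_{1/k}^{3H}g(t-\eta)e^{-t}\,dt\ge e^{-\eta}\int_0^{3H-1}g(t)e^{-t}\,dt\ge e^{-\eta}\left(1-e^{1-2H}\right)Z.$$

Finally, $-\ln(1-e^{1-2H})\le e^{-H}$. □

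For example, let $3e^{-H}\le\epsilon\le1$ and $\delta\le\epsilon/(12H)$. Take $u=3$, $k=\lceil432H/\epsilon^2\rceil$ and $N=\lceil6Bk/\rho\rceil$. With probability at least $3/4$, the error is then at most $\epsilon$ after

$$O\!\left(\frac{B^2H^2}{\rho\,\epsilon^2}\right) \tag{8}$$

draws, where the implied constant is absolute.

In practice $B$, $\rho$ and $\delta$ are unknown. The choice of $k$ resembles the choice of the number of order statistics in the tail estimator of Hill (1975). It can be made from the run itself by the method of Lepski (1990).

Let $N$ be a power of 2 and $0<\alpha<1$, and put

$$k_j=2^{-j}N,\qquad u_j=\ln\{7(j+1)^2/\alpha\},\qquad h_j=8(Hu_j/k_j)^{1/2}.$$

Assume $h_0\le1$, and let $J$ be the last index with $h_J\le1$. For $j\le J$, let $I_j$ be the closed interval with centre $\ln Z_{3Hk_j,k_j}$ and half-width $h_j+e^{-H}$. Continue the run until all these centres are available. Let $\hat\jmath$ be the least $j$ for which $I_j\cap\dots\cap I_J$ is nonempty, and let $\ln\hat Z$ be the centre of $I_{\hat\jmath}$. Thus the ordinary estimate is reported when the intervals are compatible, and otherwise we move inward.

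**Corollary 1** *Assume (7). Suppose that for some $j^*\le J$ the conditions of Theorem 2 hold with $k=k_{j^*}$, and that $8\delta H\le h_{j^*}$. Then $|\ln\hat Z-\ln Z|\le3(h_{j^*}+e^{-H})$ with probability at least $1-\alpha$. With an exact sampler, $\hat Z$ is the ordinary estimate with probability at least $1-\alpha$.*

*Proof.* The $h_j$ increase, so Theorem 3 applies to each $j$ with $j^*\le j\le J$, and there $\eta\le h_j$. Since $\sum_j4e^{-u_j}\le\alpha$, all these intervals contain $\ln Z$ with probability at least $1-\alpha$. On that event $\hat\jmath\le j^*$, and $I_{\hat\jmath}$ meets $I_{j^*}$ and is no longer than it. This gives the bound. For an exact sampler take $j^*=0$. □

## 4. REGION SAMPLERS

We now verify the conclusion of Theorem 2 for fully specified algorithms on a parameter space $\Omega\subset R^d$. A *hull sampler* draws $\theta_n$ from $\Pi(\cdot\mid\theta\in C_n,\ t>\sigma_n)$, for instance by rejection. Here $C_n$ is determined by the past and contains the convex hull of the $N-1$ surviving live points.

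A single bounding ellipsoid, as in Mukherjee, Parkinson and Liddle (2006), is an example, even with no enlargement. Such a region can cut off part of the contour. Later regions are then built from points that were themselves drawn incorrectly, and this feedback has to be controlled. We use the following condition.

**(A3)** There are an integer $b\ge0$ and a number $p>0$ such that, for every integer $s\ge1$, each closed half-space meeting $\{t>s+b\}$ has probability at least $p$ under $\Pi(\cdot\mid t>s)$.

This holds for a likelihood with a *regular peak*. By this we mean that $\Omega$ is compact, the prior density is bounded above and away from 0, and $L$ is continuous with a unique, interior maximizer, near which it is twice continuously differentiable with nonsingular Hessian.

Indeed, there are then positive constants $c_1,c_2,s_0$ such that, for $s\ge s_0$, the set $\{t>s\}$ lies between the balls about the maximizer with radii $c_1e^{-s/d}$ and $c_2e^{-s/d}$. Choose $b\ge s_0$ with $c_2e^{-b/d}\le c_1e^{-s_0/d}/2$, and put $r=c_1e^{-(s+s_0)/d}$. For every $s\ge0$, the set $\{t>s\}$ contains the ball of radius $r$, and $\{t>s+b\}$ lies in the ball of radius $r/2$. A half-space meeting the smaller ball contains half of a ball of radius $r/2$ inside the larger one. The prior mass of this half-ball is at least a fixed multiple of $e^{-s}$, which gives (A3).

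**Theorem 4** *Assume (A3), put $\rho=e^{-b-1}$ and let $k\le\rho^2N/6$. The run of any hull sampler can be coupled with an exact run with $k$ live points and depths $\tau_i^*$ so that the following holds. For every positive integer $D$, we have $\tau_i=\tau_i^*$ whenever $\tau_i^*\le D$, except with probability at most*

$$D\left\{e^{-k/4}+2(2k+1)^{d+1}2^{-pk/2}\right\}.$$

*Proof.* We use the $\epsilon$-net bound of Blumer et al. (1989), applied to half-spaces. Given $k$ independent draws from a distribution on $R^d$, the probability that some closed half-space of mass at least $p$ contains none of them is at most $2(2k+1)^{d+1}2^{-pk/2}$.

Consider the modified sampler that uses $C_n'=C_n\cup\{t>\sigma_n+b+1\}$. Its density is $q_n=cw$, where $0\le w\le1$ and $w=1$ on $(0,\rho)$. Hence $c\rho\le Q_n(y)/y\le c$ for all $y$. So (A1) and (A2) hold with $B=1/\rho$ and $\delta=0$. By the proof of Theorem 2, the modified run has the required property on $G_0\cap\dots\cap G_{D-1}$.

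Couple the original and modified runs so that they agree until the first draw with $C_n\ne C_n'$. The values $\tau_i\le D$ are determined by draws with $\sigma_n\le D$. So it is enough to show that, in the modified run, $C_n=C_n'$ at all such draws.

Fix $s\in\{1,\dots,D\}$ and put $s'=\max(0,s-b-2)$. A draw with threshold at most $s'$ either comes from the prior or has $\{t>s\}\subset C_n'$. Given the past, and given that it is deeper than $s$, it therefore has law $\Pi(\cdot\mid t>s)$.

Take the first $k$ draws that have threshold at most $s'$ and depth greater than $s$. If there are fewer than $k$, complete the list with auxiliary draws from the same law. The result is an independent sample from $\Pi(\cdot\mid t>s)$. On $G_{s'}$ no auxiliary draws are needed, because $s'+1+\ln(1/\rho)\ge s$.

A point outside the convex hull of this sample lies in a closed half-space containing no sample point. By (A3) and the $\epsilon$-net bound, the hull contains $\{t>s+b\}$ except with probability at most $2(2k+1)^{d+1}2^{-pk/2}$.

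Suppose that the hull does contain this set and that $G_{s'}$ occurs. At a draw with $\sigma_n\in(s-1,s]$, all $k$ points have been generated, since $\sigma_n>s'$. They are all surviving live points, since they are deeper than $s$. Hence

$$C_n\supset\{t>s+b\}\supset\{t>\sigma_n+b+1\},$$

and so $C_n=C_n'$. Adding the $D$ net failure probabilities to those of $G_0,\dots,G_{D-1}$ gives the result. □

Now fix a problem satisfying (A3). Let $k\to\infty$ with $k\le\rho^2N/6$ and with $m$ bounded by a power of $k$. The restriction on $k$ eventually holds whenever $k/N\to0$. Taking $D=m$, and noting that $P(\tau_m^*>m)\le1/k$, we see that the total variation distance between the laws of $Z_{m,k}$ and of its exact counterpart tends to 0.

The convergence theorem of Evans (2006) and the central limit theorem of Chopin and Robert (2010) therefore carry over, under their own conditions, to the inner run of any hull sampler. The constants $\rho$ and $p$ obtained above are exponentially small in $d$, so this is a result for fixed dimension. It does not cover the unions of balls studied by Buchner (2026).

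## 5. WHAT DOES AN INEXACT SAMPLER COST?

The inner run ignores most of the draws, and one might hope to remove the factor $1/\rho$ from (8) by using them or by redesigning the algorithm.

Consider any procedure that makes at most $n$ requests, chosen adaptively and possibly at random. Each request is for a prior draw, or for a draw from the sampler above a likelihood level $l$ with $\Psi(l)>0$. The procedure sees only the likelihood values returned. This includes nested sampling with any rule for varying the number of live points, together with any check based on the ranks. The two-point construction below is of the type used for tail indices by Hall and Welsh (1984).

**Theorem 5** *Let $H\ge4$, $0<\epsilon\le1/4$ and $e^{-H/4}\le\rho\le1$, and put $\beta=12\epsilon/H$. There are two problems satisfying (7), with evidences $Z_0$ and $Z_1$, such that the following hold.*

*(i) $\ln Z_0-\ln Z_1>2\epsilon$.*

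*(ii) The sampler in problem 0 is exact. At every request, the sampler in problem 1 has density $q\propto w$, where*

$$w=1\ \text{ on }(0,\rho),\qquad 0\le-\ln w(v)\le\beta\ln(ev/\rho)\ \text{ on }[\rho,1). \tag{9}$$

*(iii) For any procedure, the laws of its observations in the two problems are within $10\epsilon(\rho n)^{1/2}/H$ in total variation.*

*Consequently, estimating $\ln Z$ to within $\epsilon$ with probability at least $3/4$ in both problems requires*

$$n\ge\frac{H^2}{400\,\rho\,\epsilon^2}. \tag{10}$$

*Proof.* Put $a=\max\{0,\ln(1/\rho)-1\}$. Then $a\le H/4$, $\beta a<1$ and $e^{-a}\le e\rho$.

Let $\Omega=(0,\infty)$ and let $\Pi_0$ be Exp(1). Let $\Pi_1$ have hazard rate 1 on $(0,a]$ and $1+\beta$ beyond $a$. In both problems use the same continuous, strictly increasing $L:\Omega\to(0,1)$. Choose it so close to the indicator of $\{\theta>H/2\}$ that

$$|\ln Z_j-\ln\Pi_j(\theta>H/2)|\le\epsilon/4,\qquad j=0,1.$$

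The two log probabilities are $-H/2$ and $-H/2-\beta(H/2-a)$. Their difference lies between $3\epsilon$ and $6\epsilon$. This gives (i). It also gives $-\ln Z_j\le H/2+25\epsilon/4\le H$, and hence (7).

In problem $j$, a request for a point with $\theta>y$ is answered by $y+X$, where $X\sim\Pi_j$ is independent of the past. For $y=0$ this is a prior draw. It is exact in problem 0, and also in problem 1 if $a=0$.

So suppose $a>0$, which means $\rho=e^{-a-1}$. The density of $\Pi_1$ is $e^{-(1+\beta)z}\phi(z)$, where

$$\phi(z)=e^{\beta z}\ \text{ for } z\le a,\qquad \phi(z)=(1+\beta)e^{\beta a}\ \text{ for } z>a.$$

Relative to the constrained prior, the sampler thus has density proportional to $w=\phi(X)/\phi(y+X)$. If $X>a$, then $w=1$. If $X\le a$, then $0\le-\ln w\le\beta(1+a-X)$, because $\phi$ is nondecreasing. In this case we also have

$$v=\frac{\Pi_1(\theta>y+X)}{\Pi_1(\theta>y)}\ge e^{-(1+\beta)X}\ge e^{-X-1}=\rho\,e^{a-X}.$$

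So $v\ge\rho$ and $1+a-X\le\ln(ev/\rho)$. This proves (ii).

In both problems, the observations are the same function of the procedure's own randomness and of $n$ independent copies of $X$. The Kullback–Leibler divergence for one copy is

$$E_{\Pi_0}\ln\frac{d\Pi_0}{d\Pi_1}=e^{-a}\{\beta-\ln(1+\beta)\}\le e\rho\beta^2/2.$$

By Pinsker's inequality, the total variation distance is at most $(\beta/2)(e\rho n)^{1/2}$, which gives (iii).

By (i), an estimator that succeeds with probability $3/4$ in both problems forces this distance to be at least $1/2$. This gives (10). □

Part (iii) also limits checking. The power of any check against the faulty sampler exceeds its rejection probability under the exact one by at most $10\epsilon(\rho n)^{1/2}/H$.

For a given class of samplers, let $n^*$ be the least $n$ for which some procedure estimates $\ln Z$ to within $\epsilon$ with probability at least $3/4$. This is required for all samplers in the class and all problems satisfying (7).

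**Corollary 2** *Let $H\ge4$ be an integer and let $3e^{-H}\le\epsilon\le1/4$.*

*(i) For the class defined by (A1) and (A2), with fixed $B\ge5$, $\delta\le\epsilon/(12H)$ and $e^{-H/4}\le\rho\le1$, the exact order of $n^*$ is $H^2/(\rho\epsilon^2)$.*

*(ii) Fix $\kappa>0$ and $0<\gamma\le1$. Consider the samplers for which, at each request, $|\ln q(v)-c|\le\kappa v^\gamma$ for some constant $c$. Then*

$$\frac{H^2}{400\epsilon^2}\min\left\{\left(\frac{\gamma\kappa H}{12\epsilon}\right)^{1/\gamma},\ e^{H/4}\right\}\le n^*\le C_{\kappa,\gamma}\left(\frac H\epsilon\right)^{2+1/\gamma}.$$

*(iii) For the samplers with $\sup q\le e^\kappa\inf q$ at each request,*

$$n^*\ge\frac{H^2}{400\epsilon^2}\exp\left(\min\left\{\frac{\kappa H}{12\epsilon}-1,\ \frac H4\right\}\right).$$

*Proof.* In (9) we have $\beta\ln(e/\rho)\le6\epsilon\le3/2$. So that sampler satisfies (A1) with $B=5$ and (A2) with $\delta=0$. Part (i) now follows from (8) and (10).

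The samplers in (ii) satisfy (A1) with $B=e^{2\kappa}$, and (A2) for every $\rho$ with $\delta=2\kappa\rho^\gamma$. The upper bound follows from (8) with $\rho^\gamma=\min\{1,\epsilon/(24\kappa H)\}$.

For the lower bound in (ii), note that $\ln(ey)\le y^\gamma/\gamma$ for $y\ge1$. So (9) places the sampler in the class whenever $\rho^\gamma\ge\beta/(\gamma\kappa)$. For (iii), it is in the class whenever $\beta\ln(e/\rho)\le\kappa$.

In each case, take the least $\rho\ge e^{-H/4}$ meeting the requirement and apply (10). If that value exceeds 1, take $\rho=1$ instead. Both samplers are then exact, and (10) is stronger than the bound claimed. □

For fixed accuracy and large $H$, the cost is therefore of order $H^2$ with an exact sampler. It is of order $H^{2+1/\gamma}$ when the distortion dies away like $v^\gamma$, and exponential in $H$ when the distortion is only known to be bounded.

This bears on the suspicion in Evans (2006) that the curse of dimensionality is concealed somewhere in the algorithm. With a uniform prior and spherical contours in $R^d$, $v$ is the $d$-th power of the relative radius. A log-density error proportional to that radius corresponds to $\gamma=1/d$. If only the condition in (ii) is assumed, and $H=hd$ with $\kappa h>12\epsilon$, then the lower bound is exponential in $d$.

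In summary, the ranks that check a nested sampling run also select the part of it that can still be trusted, provided the sampler is accurate well inside the contour. Under (A1) and (A2), and in the range of Corollary 2, using that part is optimal in order among procedures based on likelihood values. A short Markov chain started at a live point will not generally satisfy (A2) with a useful $\delta$, and neither will a sampler that loses the highest mode, so we claim no repair in those cases. We have not tried to make the constants sharp, and a numerical study would be needed to find good values of $k$ for existing software.
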